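\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=17cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PSD}{\mathbb{S}^n_{+}}
\newcommand{\PD}{\mathbb{S}^n_{++}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dK}{\mathsf{d}_{\rm K}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A short proof of the distributional stability\\ of sparse precision matrix estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-penalized likelihood estimator of a precision matrix is often computed from data whose distribution is not the intended one. A theorem of Chen, Xu and Z\"ahle bounds the resulting change in the law of the estimator in the Kantorovich metric. We give a short, self-contained proof, with smaller constants in every dimension $n\ge2$. It uses the first order optimality condition, the Cauchy--Schwarz inequality and the product rule, and it needs no smoothing, growth condition or implicit function theorem. We also show by examples that the printed statement requires two corrections: one constant is too small when $n=1$, and the limit of the estimator is the penalized precision matrix.
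\end{abstract}

\section{Introduction}

Consider independent observations $\xi^1,\ldots,\xi^N$ from a distribution $P$ on $\R^n$ with covariance matrix $\Sigma_P$, and fix $\lambda>0$. For a positive semi-definite matrix $\Sigma$, put
\begin{equation}\label{eq:problem}
S^*(\lambda,\Sigma):=\arg\min_{S\in\PD}\big(\la\Sigma,S\ra-\log\det S+\lambda\|S\|_1\big).
\end{equation}
The sparse precision matrix estimator of Banerjee, El Ghaoui and d'Aspremont \cite{BEA} is $\widehat S_N:=S^*(\lambda,\widehat\Sigma_N)$, where $\widehat\Sigma_N$ is the sample covariance matrix. For centered data one also uses $\widetilde S_N:=S^*(\lambda,\widetilde\Sigma_N)$, where $\widetilde\Sigma_N$ is the matrix of sample second moments.

How far do the laws of these estimators move when the data come from $Q$ instead of $P$? Guo and Xu \cite{GX} and Wang, Xu and Ma \cite{WXM} answered such questions for other estimators by Lipschitz bounds in the Kantorovich metric $\dK$. The main theorem of Chen, Xu and Z\"ahle \cite[Theorem 5.3]{CXZ} does so for \eqref{eq:problem}. It asserts that, for all $P,Q$ with finite second moments, all $N$ and all $\kappa>(n/\lambda)^2$,
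\begin{subequations}\label{eq:cxz}
\begin{align}
\dK\big(\PP^P\circ\widehat S_N^{-1},\PP^Q\circ\widehat S_N^{-1}\big)&\le\kappa\max\{3,2m_P,2m_Q\}\,\dd_2(P,Q),\label{eq:cxz-a}\\
\dK\big(\PP^P\circ\widetilde S_N^{-1},\PP^Q\circ\widetilde S_N^{-1}\big)&\le2\kappa\,\dd_2(P,Q),\label{eq:cxz-b}\\
\dK\big(\PP^P\circ\widehat S_N^{-1},\delta_{S_P}\big)&\le\kappa\,\E^P\big[\|\widehat\Sigma_N-\Sigma_P\|\big],\label{eq:cxz-c}\\
\dK\big(\PP^P\circ\widetilde S_N^{-1},\delta_{S_P}\big)&\le\kappa\,\E^P\big[\|\widetilde\Sigma_N-\Sigma_P\|\big].\label{eq:cxz-d}
\end{align}
\end{subequations}
Here $\PP^P\circ\widehat S_N^{-1}$ is the law of $\widehat S_N$ under $P$, $m_P$ is the first absolute moment of $P$, and $\dd_2$ is the Fortet--Mourier metric of order two.

Two corrections to this statement are unavoidable. First, $S_P$ has to mean $S^*(\lambda,\Sigma_P)$, as it does in the proof in \cite{CXZ} and throughout the present paper. The printed statement has $\Sigma_P^{-1}$ in its place, which makes \eqref{eq:cxz-c} and \eqref{eq:cxz-d} false. Second, \eqref{eq:cxz-a} is false when $n=1$ and $\kappa<5/(3\lambda^2)$. We prove \eqref{eq:cxz} in all remaining cases, and so in every case in which it is true.

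Most of the proof in \cite{CXZ} is devoted to the Lipschitz continuity of $S^*(\lambda,\cdot)$. It derives continuity from a growth condition, smooths the penalty, proves locally uniform convergence of the smoothed minimizers, applies an implicit function theorem and joins the local bounds by a covering argument. All of these steps can be omitted if one subtracts the optimality conditions of two minimizers. This device is classical for variational inequalities \cite{LS}. The closest work we know for problem \eqref{eq:problem} is that of Lyu, Kolar and Aragam \cite[Lemma D.1]{LKA}, who use the optimality conditions to get a leave-one-out bound in the entrywise $1$-norm with constant $(n/\lambda)^2$. The sensitivity of the minimizer has also been used in differential privacy \cite{WHX}.

That shortcut alone does not prove \eqref{eq:cxz-a}. The factor $\max\{3,2m_P,2m_Q\}$ comes from a bound for $\widehat\Sigma_N$ in \cite[Theorem 5.1]{CXZ}, which fails in every dimension (see Section \ref{sec:ex1}). A valid factor is $2+m_P+m_Q$, and it can be $5/3$ times as large. We make up for this by a three-line estimate that lowers the known bound $n/\lambda$ on the eigenvalues of the minimizer \cite[Theorem 1]{BEA} to $(n+1)/(2\lambda)$. To our knowledge this estimate is new.

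Section \ref{sec:notation} fixes notation. Sections \ref{sec:criterion} and \ref{sec:opt} state the probabilistic and the deterministic ingredient, and Section \ref{sec:main} combines them. Section \ref{sec:examples} justifies the two corrections and is not needed for the proof. Section \ref{sec:conclusion} concludes. The complete proofs are in Appendix \ref{sec:proofs}, and they use no result from the papers cited.

\section{Basic notation}\label{sec:notation}

The symmetric positive semi-definite and positive definite $n\times n$ matrices form the sets $\PSD$ and $\PD$. We put $\la A,B\ra:=\mathrm{tr}(A^\trans B)$ and $\|A\|_1:=\sum_{i,j}|A_{i,j}|$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. The standard basis of $\R^n$ is $e_1,\ldots,e_n$.

Let $\mathscr P_2(\R^n)$ consist of the Borel probability measures with finite second moments. For such a measure $P$, put $m_P:=\int\|x\|\,P(\diff x)$ and $\PP^P:=P^{\otimes N}$, and write $\E^P$ for the expectation under $\PP^P$. With $L_2(x,y):=\max\{1,\|x\|,\|y\|\}$, the two metrics are
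\begin{align*}
\dd_2(P,Q)&:=\sup\Big\{\Big|\int\psi\,\diff(P-Q)\Big|:\ |\psi(x)-\psi(y)|\le L_2(x,y)\|x-y\|\text{ for all }x,y\in\R^n\Big\},\\
\dK(\mu,\nu)&:=\sup\Big\{\Big|\int f\,\diff(\mu-\nu)\Big|:\ f\text{ is $1$-Lipschitz for }\|\cdot\|\Big\},
\end{align*}
where $\mu,\nu$ are laws of random matrices. For a sample $(x^1,\ldots,x^N)$ with mean $\bar x$,
\begin{equation}\label{eq:cov}
\widetilde\Sigma_N:=\frac1N\sum_{k}x^k(x^k)^\trans,\qquad
\widehat\Sigma_N:=\widetilde\Sigma_N-\bar x\bar x^\trans=\frac1{N^2}\sum_{j<k}(x^j-x^k)(x^j-x^k)^\trans.
\end{equation}
The last expression is the familiar pairwise form, which one checks by expanding the products.

\section{A criterion for distributional stability of symmetric estimators}\label{sec:criterion}

If an estimator does not depend on the order of the observations, it is enough to control the effect of the first one.

\begin{theorem}\label{thm:criterion}
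Let $T:(\R^n)^N\to\PD$ be bounded, Borel measurable and invariant under permutations of its arguments. Suppose that, for some $\alpha,\beta\ge0$ and all $x,y,x^2,\ldots,x^N\in\R^n$,
\begin{equation}\label{eq:one}
N\,\|T(x,x^2,\ldots,x^N)-T(y,x^2,\ldots,x^N)\|\le\Big(\alpha L_2(x,y)+\frac{2\beta}N\sum_{k=2}^N\|x^k\|\Big)\|x-y\|.
\end{equation}
Then, for all $P,Q\in\mathscr P_2(\R^n)$,
\[
\dK\big(\PP^P\circ T^{-1},\PP^Q\circ T^{-1}\big)\le\big(\alpha+\beta(m_P+m_Q)\big)\,\dd_2(P,Q).
\]
\end{theorem}

The reduction to one observation follows \cite{GX,CXZ}, where the $N$ marginals are exchanged in turn. We differentiate along the segment from $Q$ to $P$, in the manner of von Mises \cite{vM}, so that only one term has to be estimated.

\section{The optimization problem behind the estimators}\label{sec:opt}

From now on,
\[
C:=\frac{n+1}{2\lambda}.
\]

\subsection{Existence and size of a minimizer}

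\begin{proposition}\label{prop:size}
For every $\Sigma\in\PSD$, the minimum in \eqref{eq:problem} is attained. Each minimizer $S$ satisfies
\begin{equation}\label{eq:kkt}
S^{-1}=\Sigma+\lambda Z\quad\text{for a symmetric $Z$ with }\ |Z_{i,j}|\le1,\ \ Z_{i,j}S_{i,j}=|S_{i,j}|\ \text{ for all }i,j,
\end{equation}
and $\|S\|_2\le C$.
\end{proposition}

Existence, condition \eqref{eq:kkt} and its consequence $\lambda\|S\|_1\le n$ are well known; see \cite{BEA} and the proof of \cite[Proposition 3.1]{Lu}. The bound $C$ comes from also testing \eqref{eq:kkt} on a single column of $S$.

\subsection{Uniqueness and Lipschitz continuity of the minimizer}

\begin{theorem}\label{thm:lip}
The minimizer in \eqref{eq:problem} is unique, and
\[
\|S^*(\lambda,\Sigma)-S^*(\lambda,\Sigma')\|\le C^2\,\|\Sigma-\Sigma'\|\quad\text{for all }\Sigma,\Sigma'\in\PSD.
\]
\end{theorem}

As $C\le n/\lambda$, this contains \cite[Theorem 4.2]{CXZ}. Both proofs rest on the strong monotonicity of $S\mapsto-S^{-1}$ on bounded sets. Here it is applied directly to the nonsmooth problem.

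\section{Distributional stability of \texorpdfstring{$\widehat S_N$ and $\widetilde S_N$}{the sparse estimators}}\label{sec:main}

Theorems \ref{thm:criterion} and \ref{thm:lip} together give the main result.

\begin{theorem}\label{thm:main}
Let $n,N\ge1$, $\lambda>0$ and $P,Q\in\mathscr P_2(\R^n)$, and put $S_P:=S^*(\lambda,\Sigma_P)$. Then
\begin{subequations}
\begin{align}
\dK\big(\PP^P\circ\widehat S_N^{-1},\PP^Q\circ\widehat S_N^{-1}\big)&\le C^2(2+m_P+m_Q)\,\dd_2(P,Q),\label{eq:main-a}\\
\dK\big(\PP^P\circ\widetilde S_N^{-1},\PP^Q\circ\widetilde S_N^{-1}\big)&\le2C^2\,\dd_2(P,Q),\label{eq:main-b}\\
\dK\big(\PP^P\circ\widehat S_N^{-1},\delta_{S_P}\big)&\le C^2\,\E^P\big[\|\widehat\Sigma_N-\Sigma_P\|\big],\label{eq:main-c}\\
\dK\big(\PP^P\circ\widetilde S_N^{-1},\delta_{S_P}\big)&\le C^2\,\E^P\big[\|\widetilde\Sigma_N-\Sigma_P\|\big].\label{eq:main-d}
\end{align}
\end{subequations}
\end{theorem}

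The matrix $\Sigma_P$ need not be invertible. Comparing constants gives the theorem of Chen, Xu and Z\"ahle.

\begin{corollary}\label{cor:cxz}
Let $\kappa\ge(n/\lambda)^2$. Inequalities \eqref{eq:cxz-b}--\eqref{eq:cxz-d} hold for every $n\ge1$. Inequality \eqref{eq:cxz-a} holds for every $n\ge2$, and for $n=1$ if $\kappa\ge5/(3\lambda^2)$.
\end{corollary}

\section{Examples showing that the corrections are necessary}\label{sec:examples}

\subsection{The constant in dimension one}\label{sec:ex1}

Let $n=1$, so that $S^*(\lambda,\Sigma)=1/(\lambda+\Sigma)$ and $C=1/\lambda$. For $m>0$ and $0<\varepsilon<1$, take
\[
P:=(1-\varepsilon)\delta_{-m}+\varepsilon\delta_1,\qquad Q:=(1-\varepsilon)\delta_{-m}+\varepsilon\delta_{1-\varepsilon}.
\]
Then $\dd_2(P,Q)=\varepsilon^2$, $\Sigma_P=\varepsilon(1-\varepsilon)(1+m)^2$ and $\Sigma_Q=\varepsilon(1-\varepsilon)(1+m-\varepsilon)^2$. By the law of large numbers and bounded convergence, $\E^P[\widehat S_N]\to1/(\lambda+\Sigma_P)$, and likewise for $Q$. The test function $f(s)=s$ therefore gives
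\[
\liminf_{N\to\infty}\frac{\dK\big(\PP^P\circ\widehat S_N^{-1},\PP^Q\circ\widehat S_N^{-1}\big)}{\dd_2(P,Q)}
\ge\frac{(1-\varepsilon)(2+2m-\varepsilon)}{(\lambda+\Sigma_P)(\lambda+\Sigma_Q)}\ \longrightarrow\ \frac{2+2m}{\lambda^2}\qquad(\varepsilon\downarrow0).
\]
Since $m_P,m_Q\to m$, the constant in \eqref{eq:main-a} is sharp for $n=1$. For $m=3/2$ we have $\max\{3,2m_P,2m_Q\}=3$, while the limit is $5/\lambda^2$. Hence \eqref{eq:cxz-a} fails for every $\kappa<5/(3\lambda^2)$.

The same pair, with $m=3/2$, satisfies
\[
\E^P[\widehat\Sigma_N]-\E^Q[\widehat\Sigma_N]=(1-1/N)(1-\varepsilon)(5-\varepsilon)\,\dd_2(P,Q).
\]
For large $N$ and small $\varepsilon$ this exceeds the bound $3\,\dd_2(P,Q)$ that \cite[Theorem 5.1]{CXZ} would give. Placing $P$ and $Q$ on a coordinate axis yields the same contradiction for every $n$. The cause lies in the proof of \cite[Lemma B.1]{CXZ}, where a sum of the form $aL_2+b$ is bounded by $\max\{a,b\}L_2$.

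\subsection{The limit of the estimators}

Let $n$ be arbitrary, and let $P$ be centered and compactly supported with $\Sigma_P$ invertible. The right-hand sides of \eqref{eq:main-c} and \eqref{eq:main-d} tend to $0$ as $N\to\infty$, again by the law of large numbers and bounded convergence. So the distance from the law of either estimator to $\delta_{\Sigma_P^{-1}}$ tends to $\|S_P-\Sigma_P^{-1}\|$. This number is positive, because $Z_{i,i}=1$ in \eqref{eq:kkt}. Thus \eqref{eq:cxz-c} and \eqref{eq:cxz-d} fail for large $N$ if $S_P$ is replaced by $\Sigma_P^{-1}$. By the triangle inequality they become true once the bias $\|S_P-\Sigma_P^{-1}\|$ is added on the right.

\section{Concluding remarks}\label{sec:conclusion}

The nonsmoothness of the penalty causes no difficulty for stability, since its contribution to the difference of two optimality conditions has a sign and can be dropped. The particular form of the penalty matters for the existence and size of the minimizer. The resulting constant in \eqref{eq:main-a} is optimal for $n=1$. We have not determined the optimal constant for $n\ge2$.

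\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:criterion}}

Let $f$ be $1$-Lipschitz, so that $F:=f\circ T$ is bounded and symmetric. For $t\in[0,1]$ put $P_t:=(1-t)Q+tP$ and
\[
g_t(x):=N\int F(x,x^2,\ldots,x^N)\,P_t(\diff x^2)\cdots P_t(\diff x^N).
\]
Integrating \eqref{eq:one} and using $L_2\ge1$ gives $|g_t(x)-g_t(y)|\le(\alpha+2\beta m_{P_t})L_2(x,y)\|x-y\|$. The integral $\int F\,\diff P_t^{\otimes N}$ is linear in each of the $N$ factors $P_t$, and hence a polynomial in $t$. By the product rule and symmetry, its derivative is $\int g_t\,\diff(P-Q)$. Since $m_{P_t}=(1-t)m_Q+tm_P$,
\[
\big|\E^P[F]-\E^Q[F]\big|\le\int_0^1(\alpha+2\beta m_{P_t})\,\dd_2(P,Q)\,\diff t=\big(\alpha+\beta(m_P+m_Q)\big)\,\dd_2(P,Q).
\]
Now take the supremum over $f$. \qed

\subsection{Proof of Proposition \ref{prop:size}}

We have $\la\Sigma,S\ra\ge0$ and $\|S\|_1\ge\mathrm{tr}\,S$. So the objective is at least $\sum_j(\lambda s_j-\log s_j)$, where the $s_j$ are the eigenvalues of $S$. On a sublevel set the $s_j$ therefore stay in a compact subset of $(0,\infty)$, and by continuity a minimizer exists.

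Let $S$ be a minimizer and put $Z:=(S^{-1}-\Sigma)/\lambda$. The smooth part of the objective has gradient $-\lambda Z$ at $S$. The one-sided derivatives of the objective in the directions $\pm(e_ie_j^\trans+e_je_i^\trans)$ are nonnegative. This says that $Z_{i,j}=\operatorname{sign}S_{i,j}$ if $S_{i,j}\ne0$, and $|Z_{i,j}|\le1$ otherwise, which is \eqref{eq:kkt}. Taking the inner product of \eqref{eq:kkt} with $S$ gives $n=\la\Sigma,S\ra+\lambda\|S\|_1\ge\lambda\|S\|_1$.

Fix $i$, and put $u:=Se_i$, $z:=Ze_i$, $a:=u_i=S_{i,i}>0$ and $r:=\sum_j|u_j|=z^\trans u$. The Cauchy--Schwarz inequality for the form $S$ gives
\[
\lambda r^2=\lambda(z^\trans Se_i)^2\le\lambda\,(z^\trans Sz)\,a\le\lambda\|S\|_1\,a\le na.
\]
The $i$-th coordinate of $Zu$ equals $r$, and the others are at most $r$ in absolute value. Since $u^\trans\Sigma u\ge0$, it follows that
\[
a=u^\trans S^{-1}u\ge\lambda\,u^\trans Zu\ge\lambda\big(ar-(r-a)r\big)\ge2\lambda ar-na.
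\]
Dividing by $a$ gives $r\le C$. No eigenvalue of $S$ exceeds its largest absolute column sum, so $\|S\|_2\le C$. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

Let $(S,Z)$ and $(S',Z')$ be as in Proposition \ref{prop:size} for $\Sigma$ and $\Sigma'$, and put $D:=S-S'$. By \eqref{eq:kkt},
\[
\la D,Z'-Z\ra=\big(\la S,Z'\ra-\|S\|_1\big)+\big(\la S',Z\ra-\|S'\|_1\big)\le0.
\]
We use, in this order, the bounds $\|S\|_2,\|S'\|_2\le C$, the identity $S^{-1}D(S')^{-1}=(S')^{-1}-S^{-1}$, and \eqref{eq:kkt} together with the last display:
\[
C^{-2}\|D\|^2\le\big\|S^{-1/2}D(S')^{-1/2}\big\|^2=\big\la D,(S')^{-1}-S^{-1}\big\ra\le\la D,\Sigma'-\Sigma\ra\le\|D\|\,\|\Sigma-\Sigma'\|.
\]
Hence $\|D\|\le C^2\|\Sigma-\Sigma'\|$. The case $\Sigma=\Sigma'$ gives uniqueness. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Both estimators are symmetric in the observations, bounded by Proposition \ref{prop:size} and continuous by Theorem \ref{thm:lip}. For vectors $v,w$ we have
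\[
\|vv^\trans-ww^\trans\|=\|v(v-w)^\trans+(v-w)w^\trans\|\le(\|v\|+\|w\|)\|v-w\|.
\]
So, by \eqref{eq:cov}, moving the first observation from $x$ to $y$ changes $N\widehat\Sigma_N$ and $N\widetilde\Sigma_N$ by at most
\[
\frac1N\sum_{k=2}^N\big(\|x\|+\|y\|+2\|x^k\|\big)\|x-y\|\qquad\text{and}\qquad(\|x\|+\|y\|)\|x-y\|,
\]
respectively. By Theorem \ref{thm:lip}, condition \eqref{eq:one} holds for $\widehat S_N$ with $(\alpha,\beta)=(2C^2,C^2)$ and for $\widetilde S_N$ with $(\alpha,\beta)=(2C^2,0)$. Theorem \ref{thm:criterion} gives \eqref{eq:main-a} and \eqref{eq:main-b}.

For $1$-Lipschitz $f$, Theorem \ref{thm:lip} also gives $|f(\widehat S_N)-f(S_P)|\le C^2\|\widehat\Sigma_N-\Sigma_P\|$. Taking expectations proves \eqref{eq:main-c}, and the same argument with $\widetilde\Sigma_N$ proves \eqref{eq:main-d}. \qed

\subsection{Proof of Corollary \ref{cor:cxz}}

Since $C^2\le(n/\lambda)^2\le\kappa$, only \eqref{eq:cxz-a} needs comment. We have $2+m_P+m_Q\le\frac53\max\{3,2m_P,2m_Q\}$, so \eqref{eq:main-a} implies \eqref{eq:cxz-a} whenever $\kappa\ge\frac53C^2$. For $n=1$ this is the stated condition. For $n\ge2$ we have $C\le3n/(4\lambda)$, and therefore $\frac53C^2\le\frac{15}{16}(n/\lambda)^2<\kappa$. \qed

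\end{document}
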